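\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.92in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\INN}{\mathcal{H}\text{-}\mathrm{INN}}

\title{Universality of parametric coupling flows by translating the support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupling flows are invertible neural networks whose layers change some coordinates and keep the others. A theorem of Lyu et al.\ says that a model which approximates single-coordinate transforms in $C^k$-norm approximates every compactly supported $C^k$-diffeomorphism, with or without parameters. Earlier proofs appeal to the simplicity or the connectedness of diffeomorphism groups. We give a one-page proof that uses only multivariable calculus. The support of the target is translated, in small equal steps, away from the compact set under consideration, and each step is a product of $d$ single-coordinate transforms, where $d$ is the dimension. The same argument handles parameters and bounds the number of layers explicitly. We also show that the global decomposition asserted in the original proof fails in dimension six, and that it holds in every dimension if the factors need not have compact support.
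\end{abstract}

\section{Introduction}

Invertible neural networks (INNs) built from coupling layers are used for density estimation \cite{Dinh} and for inverse problems \cite{Ardizzone}. Each layer is easy to invert because it leaves part of its input unchanged. How much expressiveness does this restriction cost?

The known answer is a reduction: to approximate diffeomorphisms, it is enough to approximate those that move one coordinate. Teshima et al.\ \cite{Teshima} introduced this reduction for the $L^p$ and uniform norms. Its $C^k$ version is the main theorem of Lyu et al.\ \cite[Thm.~3.5]{Lyu}, who also extend it to diffeomorphisms depending on parameters \cite[Thm.~3.8]{Lyu}. Ishikawa et al.\ \cite{Ishikawa} treat Sobolev norms.

The hard step in these works is to break the target into maps close to the identity. In \cite{Teshima,Ishikawa} this is done with the Herman--Thurston--Epstein--Mather simplicity theorem. The shorter proof in \cite{Lyu} subdivides a compactly supported isotopy from the identity to the target, but such an isotopy need not exist (Thm.~\ref{global}).

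We observe that this step needs no information about the diffeomorphism group. Universality is tested on one compact set $K$ at a time. If $f$ has compact support and $e$ is a unit vector, then
\[
f_t(x)=f(x-te)+te
\]
equals $f$ for $t=0$ and is the identity near $K$ for large $t$. Its Jacobian is a translate of $Df$, so a single modulus of continuity controls the whole path.

This paper makes three contributions.
\begin{itemize}
\item We prove the $C^k$-universality theorem of \cite{Lyu}, for all $k\ge1$ and $d\ge1$, from the contraction principle, the inverse function theorem and uniform continuity (Thm.~\ref{main}).
\item We show that the same construction gives the parametric theorem (Thm.~\ref{mainpara}), the universality of affine coupling flows with one padded zero, and an explicit bound on their depth.
\item We correct the global decomposition statements \cite[Thms.~3.2 and 3.7]{Lyu} (Thm.~\ref{global}). The first two contributions do not depend on this part.
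\end{itemize}

\section{Preliminary}

This section fixes notation, which mostly follows \cite{Lyu}, and reviews earlier proofs. Throughout, $k,d\ge1$ and $m\ge0$ are integers. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the associated operator norm, $e_i$ for the $i$-th coordinate vector, $\id$ for the identity map and $I$ for the identity matrix. ``Near $K$'' means on some open set containing $K$.

\subsection{Groups of $C^k$-diffeomorphisms}

{\bf Compact support.} $\Diff^k(\R^d)$ is the group of $C^k$ bijections of $\R^d$ whose Jacobian is invertible at every point. The support $\supp f$ is the closure of $\{x:f(x)\ne x\}$. The elements with compact support form the subgroup $\Diff_c^k(\R^d)$.

{\bf Parameters.} Write the points of $\R^{m+d}$ as $z=(y,x)$, where $y\in\R^m$ is the parameter. A map \emph{keeps $y$} if it does not change the first $m$ coordinates. The elements of $\Diff_c^k(\R^{m+d})$ that keep $y$ form the group $\Diff_c^{k,m,d}$.

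\subsection{INNs based on affine coupling flows}

Let $\mathcal H$ be a set of functions $\R^{m+d}\to\R$. We add one coordinate $w\in\R$ and consider the affine coupling layers
\[
\Phi_{\sigma,\beta}(y,x,w)=\bigl(y,\;x,\;w\exp\sigma(y,x)+\beta(y,x)\bigr).
\]
The set $\INN_{m,d+1}$ consists of all finite compositions of maps $\Phi_{\sigma,\beta}\circ W$, where $\sigma,\beta\in\mathcal H$ and $W$ is an invertible affine map that keeps $y$. For $m=0$ we write $\INN_{d+1}$. Padding and its removal are denoted by $\iota(z)=(z,0)$ and $\pi(z,w)=z$.

\subsection{Universality}

For a map $f$ that is $C^k$ near a compact set $K$, put $\|f\|_{C^k(K)}=\sum_{|\alpha|\le k}\sup_K|D^\alpha f|$.

\begin{defi}[$C^k$-universality]
For a set $G$ of maps between two Euclidean spaces, let $\overline G$ be the set of $C^k$ maps $f$ with the following property: for every compact $K$ and every $\epsilon>0$, some $g\in G$ is $C^k$ near $K$ and satisfies $\|f-g\|_{C^k(K)}<\epsilon$. We say that $G$ has $C^k$-universality for $\mathcal F$ if $\mathcal F\subseteq\overline G$.
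\end{defi}

For a $C^k$ map $f$, we write $g_j\to f$ in $C^k$ if, for each compact $K$, the $g_j$ are eventually defined and $C^k$ near $K$, and $\|f-g_j\|_{C^k(K)}\to0$. Taking for $K$ the ball of radius $j$, and $\epsilon=1/j$, shows that $\overline G$ is the set of limits of sequences in $G$.

\subsection{Related works}

We group the earlier work by the part of the argument that it concerns.

{\bf Universality of coupling flows.} The proofs in \cite{Teshima,Ishikawa} use simplicity to write the target as a product of time-one maps of flows, and then subdivide each flow. The results of \cite{Ishikawa} include the non-parametric theorem of \cite{Lyu}, and recent applications rely on them \cite{Jongeneel}. The proof in \cite{Lyu} uses connectedness instead of simplicity, with a separate argument for parameters \cite[Prop.~B.2, Thm.~B.8]{Lyu}. We replace these inputs by Eqs.~\eqref{telescope} and \eqref{step}.

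{\bf Products of near-identity maps.} The closest elementary argument is that of Bartlett, Evans and Long \cite{BEL}. They telescope along the dilations $f(tx)/t$, a classical isotopy \cite[\S6]{Milnor}. To obtain the universality theorem in that way one has to control the limit $t\to0$, join $Df(0)$ to $I$, and cut off the factors; we carry this out in Appendix~\ref{proof-general}. With translations none of the three steps is needed. Displacing a support by conjugation is a familiar device in the study of homeomorphism groups, as is the infinite repetition used in Appendix~\ref{proof-global} \cite{Anderson,Mather}. We are not aware of an earlier use of either for this problem.

{\bf Changing one coordinate at a time.} It is well known that a map near the identity factors into single-coordinate transforms. See \cite[Thm.~10.7]{Rudin} for a local version, \cite{HT,Mann} for diffeomorphism groups, and \cite{Teshima,Lyu} for INNs. Lem.~\ref{near} is this fact, with a closed formula for the factors in place of the inductive estimates of \cite[Thm.~B.5, Cor.~B.6]{Lyu}. Continuity of composition (Thm.~\ref{compos}) is also standard, and the padding construction in Thm.~\ref{affine} is taken from \cite{Lyu}. We prove all three.

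\section{Main results}\label{results}

Section~\ref{nonpara} contains the complete proof without parameters, followed by its consequence for affine coupling flows. Section~\ref{para} checks that the construction never moves a parameter.

\subsection{Non-parametric cases}\label{nonpara}

\begin{defi}[Single-coordinate transforms]
A single-coordinate transform is an element of $\Diff^k(\R^d)$ that changes at most one coordinate. The compactly supported ones form the set $S_c^{k,d}$.
\end{defi}

\begin{lemma}\label{near}
Let $v=(v_1,\dots,v_d):\R^d\to\R^d$ be $C^k$ with $\sup\|Dv\|<1$. Then $\id+v=\tau_d\circ\cdots\circ\tau_1$, where $\tau_i\in\Diff^k(\R^d)$ changes only $x_i$. If $v_i$ vanishes outside a compact set then $\tau_i\in S_c^{k,d}$, and if $v_i=0$ then $\tau_i=\id$.
\end{lemma}

\begin{proof}
For $0\le i\le d$ put $\phi_i=\id+(v_1,\dots,v_i,0,\dots,0)$. Replacing rows of a matrix by zero does not increase its norm, so $\sup\|D\phi_i-I\|<1$. Hence $D\phi_i$ is invertible. Also, $\phi_i(x)=p$ has exactly one solution for each $p$, the fixed point of the contraction $x\mapsto p+x-\phi_i(x)$. Thus $\phi_i\in\Diff^k(\R^d)$. Since $\phi_0=\id$ and $\phi_d=\id+v$, the maps
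\[
\tau_i=\phi_i\circ\phi_{i-1}^{-1}=\id+(v_i\circ\phi_{i-1}^{-1})\,e_i
\]
have all the stated properties.
\end{proof}

\begin{theorem}[Decomposition on compact sets]\label{decomp}
For every $f\in\Diff_c^k(\R^d)$ and every compact $K\subseteq\R^d$, there are $\tau_1,\dots,\tau_s\in S_c^{k,d}$ such that $f=\tau_s\circ\cdots\circ\tau_1$ near $K$.
\end{theorem}

\begin{proof}
1) \emph{Translate the support away from $K$.} Put $e=e_d$ and $f_t(x)=f(x-te)+te$. Then $f_t\in\Diff_c^k(\R^d)$ has support $\supp f+te$. Fix $L>0$ so large that $\supp f_L$ misses $K$. For an integer $N\ge1$ and $h=L/N$ we have
\begin{equation}\label{telescope}
f=u_0\circ u_1\circ\cdots\circ u_{N-1}\circ f_L,\qquad u_j=f_{jh}\circ f_{(j+1)h}^{-1}\in\Diff_c^k(\R^d),
\end{equation}
and $f_L=\id$ near $K$.

2) \emph{Each step is near the identity.} Differentiate $u_j\circ f_{(j+1)h}=f_{jh}$ at $x$, and put $p=x-(j+1)he$. This gives
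\begin{equation}\label{step}
Du_j\bigl(f_{(j+1)h}(x)\bigr)-I=\bigl(Df(p+he)-Df(p)\bigr)\,Df(p)^{-1}.
\end{equation}
The Jacobian $Df$ is continuous, invertible, and equal to $I$ outside a compact set. So it is uniformly continuous and $Df(p)^{-1}$ is bounded. For large $N$, the right side of \eqref{step} therefore has norm at most $1/2$ for all $p$. As $f_{(j+1)h}$ is onto, $\sup\|Du_j-I\|\le1/2$ for every $j$. By Lem.~\ref{near} with $v=u_j-\id$, each $u_j$ is a composition of $d$ elements of $S_c^{k,d}$.
\end{proof}

\begin{remark}\label{count}
The proof bounds $s$ explicitly. Suppose that $K$ and $\supp f$ lie in the slab $|x_d|<R$, that $Df$ is $\Lambda$-Lipschitz, and that $\|Df(x)^{-1}\|\le M$ for all $x$. (Such constants always exist when $k\ge2$.) We can take $L=2R$, and \eqref{step} has norm at most $2R\Lambda M/N$. Lem.~\ref{near} applies once this is less than $1$, so
\[
s\le d\,\bigl(\lfloor 2R\Lambda M\rfloor+1\bigr).
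\]
\end{remark}

It remains to pass from the factors to their product.

\begin{theorem}[Continuity of composition]\label{compos}
If $a_j\to a$ and $b_j\to b$ in $C^k$, then $a_j\circ b_j\to a\circ b$ in $C^k$. In particular, if $G$ is closed under composition, so is $\overline G$.
\end{theorem}

\begin{proof}
We use induction on $k$, starting at $k=0$, for maps between arbitrary Euclidean spaces. Given a compact $K$, one closed ball $K'$ contains $b(K)$ and $b_j(K)$ for all large $j$. So $a_j\circ b_j$ is eventually $C^k$ near $K$, and on $K$
\[
|a_j\circ b_j-a\circ b|\le\sup_{K'}|a_j-a|+|a\circ b_j-a\circ b|.
\]
This tends to $0$ uniformly, because $a$ is uniformly continuous on $K'$. If $k\ge1$, the induction hypothesis gives $(Da_j)\circ b_j\to(Da)\circ b$ in $C^{k-1}$. By the Leibniz rule, $D(a_j\circ b_j)=((Da_j)\circ b_j)\,Db_j$ then tends to $D(a\circ b)$ in $C^{k-1}$.
\end{proof}

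We now obtain the main theorem of \cite{Lyu}, where $G$ is taken to be a group of diffeomorphisms.

\begin{theorem}\label{main}
Let $G$ be a set of maps $\R^d\to\R^d$ that is closed under composition. Then $C^k$-universality of $G$ for $S_c^{k,d}$ implies its $C^k$-universality for $\Diff_c^k(\R^d)$.
\end{theorem}

\begin{proof}
Let $f\in\Diff_c^k(\R^d)$ and let $K$ be compact. By Thm.~\ref{decomp}, $f$ agrees near $K$ with a composition of elements of $S_c^{k,d}\subseteq\overline G$. By Thm.~\ref{compos}, that composition lies in $\overline G$. Hence $G$ approximates it, and so $f$, arbitrarily well in $C^k(K)$.
\end{proof}

{\bf Affine coupling flows.} The next result contains \cite[Thm.~3.6]{Lyu}, which is the case of a single-coordinate target.

\begin{theorem}\label{affine}
Suppose that $\mathcal H$ has $C^k$-universality for the $C^k$ functions $\R^d\to\R$. For every $f\in\Diff_c^k(\R^d)$, every compact $K$ and every $\epsilon>0$, there is $g\in\INN_{d+1}$ with $\|f-\pi\circ g\circ\iota\|_{C^k(K)}<\epsilon$.
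\end{theorem}

\begin{proof}
Put $G=\INN_{d+1}$. Given a $C^k$ function $\beta$, choose $\sigma_j\to0$ and $\beta_j\to\beta$ with $\sigma_j,\beta_j\in\mathcal H$. Then $\Phi_{\sigma_j,\beta_j}\circ W\to\Phi_{0,\beta}\circ W$, so $\Phi_{0,\beta}\circ W\in\overline G$ for each invertible affine $W$.

Let $\tau\in S_c^{k,d}$ change only $x_i$. Let $\beta$ and $\gamma$ be the $i$-th components of $\tau$ and $\tau^{-1}$, and let $Q$ exchange $x_i$ and $w$. The map $\hat\tau=\Phi_{0,-\gamma}\circ Q\circ\Phi_{0,\beta}$ lies in $\overline G$ by Thm.~\ref{compos}, and it acts by
\[
(x,0)\longmapsto(x,\beta(x))\longmapsto(\tau(x),x_i)\longmapsto(\tau(x),0).
\]
Thus $\hat\tau\circ\iota=\iota\circ\tau$. With the factors from Thm.~\ref{decomp}, the map $\hat f=\hat\tau_s\circ\cdots\circ\hat\tau_1\in\overline G$ satisfies $\pi\circ\hat f\circ\iota=f$ near $K$. Take $g\in G$ with $\|\hat f-g\|_{C^k(\iota(K))}<\epsilon$.
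\end{proof}

Approximating the layers of $\hat f$ one by one gives a network with $2s$ coupling layers. This depth does not depend on $\epsilon$, and Rem.~\ref{count} bounds it.

\subsection{Parametric cases}\label{para}

Let $S_c^{k,m,d}$ be the set of elements of $S_c^{k,m+d}$ that keep $y$.

\begin{theorem}\label{decomppara}
For every $f\in\Diff_c^{k,m,d}$ and every compact $K\subseteq\R^{m+d}$, there are $\tau_1,\dots,\tau_s\in S_c^{k,m,d}$ such that $f=\tau_s\circ\cdots\circ\tau_1$ near $K$.
\end{theorem}

\begin{proof}
Apply the construction of Thm.~\ref{decomp} in $\R^{m+d}$. Each $f_t$ keeps $y$, hence so does each $u_j$. The first $m$ components of $v=u_j-\id$ are therefore zero. In Lem.~\ref{near}, the first $m$ factors of $u_j$ are then the identity, and the other $d$ lie in $S_c^{k,m,d}$.
\end{proof}

This gives the parametric theorem \cite[Thm.~3.8]{Lyu}.

\begin{theorem}\label{mainpara}
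Let $G$ be a set of maps $\R^{m+d}\to\R^{m+d}$ that is closed under composition. Then $C^k$-universality of $G$ for $S_c^{k,m,d}$ implies its $C^k$-universality for $\Diff_c^{k,m,d}$.
\end{theorem}

\begin{proof}
By Thms.~\ref{decomppara} and \ref{compos}, each $f\in\Diff_c^{k,m,d}$ agrees near any compact set with an element of $\overline G$.
\end{proof}

Thm.~\ref{affine} holds in the same way for $\Diff_c^{k,m,d}$ and $\INN_{m,d+1}$, if $\mathcal H$ is $C^k$-universal on $\R^{m+d}$. Indeed, $\beta$ and $\gamma$ become functions of $(y,x)$, and $Q$ keeps $y$ because each factor in Thm.~\ref{decomppara} changes only a coordinate of $x$. The bound in Rem.~\ref{count} is unchanged, with $Df$ the full Jacobian in $(y,x)$.

\section{Global decomposition and general diffeomorphisms}

The two results of this section are not used in Section~\ref{results}. Their proofs are in Appendix~\ref{proofs}.

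It is asserted in \cite[Thms.~3.2 and 3.7]{Lyu} that the decompositions of Thms.~\ref{decomp} and \ref{decomppara} hold on the whole space. This is false in general, and the next theorem says what is true. Call $f\in\Diff_c^{k,m,d}$ \emph{isotopic to the identity} if there is a path $H_t\in\Diff_c^{k,m,d}$, $0\le t\le1$, from $\id$ to $f$, with supports in one compact set and with $H_t(z)$ and $DH_t(z)$ continuous in $(t,z)$.

\begin{theorem}\label{global}
The following statements concern equality on all of $\R^{m+d}$.
\begin{enumerate}
\item[(a)] Every $f\in\Diff_c^{k,m,d}$ is a finite composition of single-coordinate transforms that keep $y$, not necessarily compactly supported.
\item[(b)] The factors can be taken in $S_c^{k,m,d}$ if and only if $f$ is isotopic to the identity.
\item[(c)] For $(m,d)=(0,6)$ and $(m,d)=(1,5)$, and for every $k$, some $f\in\Diff_c^{k,m,d}$ is not a finite composition of elements of $S_c^{k,m,d}$.
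\end{enumerate}
\end{theorem}

Part (a) uses the same translation as before. Part (c) follows from classical results on exotic spheres.

Targets without compact support are discussed in \cite[Sec.~3.1]{Lyu} without a proof. For completeness we cover them by the classical dilation argument.

\begin{theorem}\label{general}
Thm.~\ref{decomppara} holds for every $f\in\Diff^k(\R^{m+d})$ that keeps $y$ and has $\det Df>0$.
\end{theorem}

Thms.~\ref{main}, \ref{affine} and \ref{mainpara} therefore extend to these targets. The sign condition is necessary in Thm.~\ref{general}, since compactly supported diffeomorphisms have positive Jacobian determinant. For affine coupling networks it can be dropped, because the first affine layer can absorb a reflection of $x_d$.

\section{Conclusion}

Translating the support of a diffeomorphism writes it, on any compact set, as an explicit product of near-identity maps. With the formula in Lem.~\ref{near} and the continuity of composition, this proves the $C^k$-universality theorem for coupling flows, with or without parameters. The topology of the diffeomorphism group enters only if one asks both for compactly supported factors and for equality on the whole space, which universality does not require.

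\appendix
\section{Proofs}\label{proofs}

\subsection{Proofs for Theorem~\ref{global}}\label{proof-global}

\begin{proof}[Proof of (a)]
Let $e$ be the last coordinate vector. As in Thm.~\ref{decomp}, a subscript $t$ denotes conjugation by the translation $te$. Choose $L$ with $\supp f\subseteq\{|x_d|<L/2\}$. The maps $f_{jL}$, $j\ge0$, are supported in the disjoint slabs $|x_d-jL|<L/2$, and each maps its slab onto itself. So the locally finite sum
\[
F=\id+\sum_{j\ge0}(f_{jL}-\id)
\]
is a $C^k$-diffeomorphism that keeps $y$. Its conjugate $F_L$ is given by the same sum over $j\ge1$. Hence $F=f\circ F_L$, and for $h=L/N$,
\[
f=F\circ F_L^{-1}=U_0\circ\cdots\circ U_{N-1},\qquad U_j=F_{jh}\circ F_{(j+1)h}^{-1}.
\]
Every value of $DF$ is a value of $Df$, so $DF(z)^{-1}$ is bounded. A ball of diameter less than $L$ meets at most two slabs, so $DF$ is uniformly continuous. Eq.~\eqref{step}, applied to $F$, now gives $\sup\|DU_j-I\|<1$ for large $N$. Each $U_j$ keeps $y$, so Lem.~\ref{near} factors it into $d$ single-coordinate transforms that keep $y$.
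\end{proof}

\begin{proof}[Proof of (b)]
Let $H_t$ be an isotopy from $\id$ to $f$. We have
\[
D(H_t\circ H_r^{-1})(H_r(z))-I=\bigl(DH_t(z)-DH_r(z)\bigr)DH_r(z)^{-1}.
\]
By compactness, this has norm at most $1/2$ for all $z$ once $|t-r|$ is small enough. For large $N$, apply Lem.~\ref{near} to the maps $H_{j/N}\circ H_{(j-1)/N}^{-1}$, whose product is $f$.

Conversely, let $\tau\in S_c^{k,m,d}$ replace $x_i$ by $\beta(y,x)$. The function $\partial\beta/\partial x_i=\det D\tau$ has no zero and equals $1$ far away, so it is positive. For $0\le t\le1$, the function $(1-t)x_i+t\beta$ thus has positive derivative in $x_i$, and it equals $x_i$ outside $\supp\tau$. Hence $(1-t)\id+t\tau$ is an isotopy from $\id$ to $\tau$. Composing these paths gives an isotopy from $\id$ to any finite product. It is $C^\infty$ if the factors are.
\end{proof}

Part (c) uses the following known result.

\begin{fact}\label{exotic}
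There is a compactly supported $C^\infty$-diffeomorphism of $\R^6$ that keeps the first coordinate and cannot be joined to $\id$ by a smooth path of $C^\infty$-diffeomorphisms supported in one compact set.
\end{fact}

In the usual notation, $\pi_0\Diff(D^6,\partial)\cong\Theta_7\cong\mathbb Z/28$ by the work of Smale, Cerf \cite{Cerf} and Kervaire--Milnor \cite{KM}. By \cite{Cerf}, every class is represented by a map $(y,x)\mapsto(y,a_y(x))$, where $a_y$ is a smooth loop in $\Diff(D^5,\partial)$ that is the identity near its endpoints. Both statements are recalled in \cite[Secs.~1, 2.1 and Appendix~A]{CS}. Here $\Diff(D^n,\partial)$ consists of the diffeomorphisms of $[0,1]^n$ that are the identity near the boundary. Identifying $(0,1)$ with $\R$ in each coordinate gives Fact~\ref{exotic}.

\begin{proof}[Proof of (c)]
Let $f$ be as in Fact~\ref{exotic}. It belongs to $\Diff_c^{k,1,5}\subseteq\Diff_c^{k,0,6}$ for every $k$. It suffices to rule out $f=\tau_s\circ\cdots\circ\tau_1$ with $\tau_j\in S_c^{1,6}$.

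Given such factors, let $\tilde\tau_j=\id+\rho_\delta*(\tau_j-\id)$, where $\rho_\delta\ge0$ is a smooth mollifier of radius $\delta\le1$. Each $\tilde\tau_j$ is smooth, changes one coordinate, and is supported in a compact set independent of $\delta$. Mollification preserves the positivity of the partial derivative considered in (b), so $\tilde\tau_j$ is a diffeomorphism.

Put $g=\tilde\tau_s\circ\cdots\circ\tilde\tau_1$ and $u=g\circ f^{-1}$. By Thm.~\ref{compos}, $u\to\id$ in $C^1$ as $\delta\to0$. The supports stay in one compact set, so $\sup\|Du-I\|<1$ for small $\delta$. Lem.~\ref{near} factors $u$, and its formula shows that the factors are smooth. Thus $f=u^{-1}\circ g$ is a product of smooth, compactly supported single-coordinate transforms. The smooth isotopy constructed in (b) now contradicts Fact~\ref{exotic}.
\end{proof}

\subsection{Proof for Theorem~\ref{general}}\label{proof-general}

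\begin{proof}
We use the dilation path of \cite{Milnor,BEL}. Put $b=f(0)$, whose first $m$ coordinates vanish, and define
\[
H_t(z)=tb+\frac{f(tz)-b}{t}\quad(0<t\le1),\qquad H_0(z)=Df(0)z.
\]
These are $C^k$-diffeomorphisms that keep $y$, and $H_1=f$. For $0\le t\le1$ we have $DH_t(z)=Df(tz)$ and
\[
H_t(z)=tb+\int_0^1Df(\theta tz)\,z\,d\theta,\qquad
H_t^{-1}(z)=\int_0^1D(f^{-1})\bigl(b+\theta t(z-tb)\bigr)(z-tb)\,d\theta.
\]
So $H_t(z)$, $DH_t(z)$ and $H_t^{-1}(z)$ are continuous in $(t,z)$. The matrix $Df(0)$ has the form $\left(\begin{smallmatrix}I&0\\B&A\end{smallmatrix}\right)$ with $\det A>0$, and the set of such matrices is path-connected. Extend $H_t$ to $-1\le t\le0$ by a continuous path of these linear maps with $H_{-1}=\id$.

Let $K'$ be a closed ball containing $K$ in its interior. Choose a smooth compactly supported function $\chi$ equal to $1$ on the compact set $\bigcup_tH_t(K')$, and put
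\[
v_{r,t}=\chi\cdot(H_t\circ H_r^{-1}-\id).
\]
The Jacobian $Dv_{r,t}(z)$ is continuous in $(r,t,z)$. It vanishes when $r=t$, and when $z$ is outside a fixed compact set. Hence $\sup\|Dv_{t_{j-1},t_j}\|<1$ for a fine enough partition $-1=t_0<\dots<t_N=1$. The first $m$ components of $v_{r,t}$ vanish, so Lem.~\ref{near} writes $\id+v_{t_{j-1},t_j}$ as a product of elements of $S_c^{k,m,d}$. For $z\in K'$, this map sends $H_{t_{j-1}}(z)$ to $H_{t_j}(z)$. Applying these maps in the order $j=1,\dots,N$ therefore gives $f$ on $K'$.
\end{proof}

\end{document}
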